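# Interlaced SCA-ADMM for Energy Efficiency Fairness Can Oscillate for Every Large Penalty Parameter

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper examines how far the inner loop can be shortened in decentralized max-min energy efficiency (EE) beamforming based on successive convex approximation (SCA) and the alternating direction method of multipliers (ADMM). Nguyen, Vu, Juntti and Tran proposed one ADMM round per SCA step, and stated that this converges once the penalty $c$ exceeds a data-dependent threshold. We construct a network with three cells, two users per cell and two antennas per base station for which no threshold exists. Its optimum is unique up to phases, has quadratic growth, and locally attracts exact SCA at a linear rate. Yet if each SCA step gets at most $I$ rounds and $c\ge c_0I$, where $c_0$ is a constant, the method oscillates forever with an EE gap of order $c^{-2}$. This happens with zero initial multipliers, from an open set of initial beamformers that depends on $c$. For $I=1$ and $c\ge c_0$, even a run started at the optimal beamformers fails to converge to them, for almost every initial multiplier in a fixed ball. Both results also hold for ADMM with exact nonconvex local steps. Finally, for every $c>0$ and every fixed number of rounds per SCA step, all strictly complementary fixed points at the optimum are linearly unstable.**

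***Index Terms*—Energy efficiency, max-min fairness, successive convex approximation, alternating direction method of multipliers, limit cycle.**

## I. Introduction

Base stations (BSs) that share a band must coordinate their beamformers if each is to reach a fair energy efficiency (EE). The design problem is nonconvex, and each coordination round uses the backhaul. A common decentralized approach has two loops. The outer loop is a successive convex approximation (SCA) [2]. The inner loop solves each convex program by the alternating direction method of multipliers (ADMM) [3]. All signaling takes place in the inner loop, so it is natural to cut that loop short.

Nguyen, Vu, Juntti and Tran [1] pursued this idea for max-min EE in the multicell multiple-input single-output (MISO) downlink. Their Algorithm 1 runs the inner loop to convergence, and a variant caps its length. Their Algorithm 2 interlaces the loops, with one ADMM round per SCA step. According to [1, Lemma 2 and Remark 3], Algorithm 2 converges whenever the penalty $c$ exceeds a constant determined by the problem data. Small penalties are left open. The proof follows [4], but it bounds the multiplier increments by treating an indicator function as Lipschitz continuous. That step is invalid, which leaves the question of whether the conclusion is true.

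Later work on nonconvex ADMM does not answer this question. The global results of [4]–[6] rely on a smooth block. The local results for ADMM [7], [8] and for sequential quadratic programming with an inner ADMM [9] assume a second-order sufficient condition at some multiplier. Lin, Yang, Chen and Ma [10] recently proved convergence for large fixed penalties under a subtransversality condition. On the negative side, Li and Pong [6] gave an ADMM cycle of length eight. The examples in [10] include a two-cycle from a penalty-dependent start, and a failure from a fixed feasible start when subtransversality holds only in a Hölder form. These examples use functions and sets designed for the purpose. They concern neither beamforming nor the interlaced method.

In this paper we show that the claim of [1] fails on a small instance of its own problem, and that no fixed cap on the inner loop restores it. The oscillation we find attracts an open set of starts and survives small changes of the channels. It occurs next to a unique global optimum with quadratic growth, where exact SCA converges linearly. It also occurs when the nonconvex local problems are solved exactly. To our knowledge, no earlier example shows ADMM failing in this robust way near such an optimum for all large penalties.

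The cause is that the optimum has many multipliers, and none of them certifies optimality at second order. Anitescu [11] discovered that this is compatible with quadratic growth in general nonlinear programs. We realize his phenomenon in an interference network and determine the dynamics it produces. For large $c$, the power splits and the fairness weights follow an ascent–descent flow. This flow is a perturbation of the equations of second-harmonic generation [12], and it has a stable periodic orbit. Our almost-everywhere result uses stable manifolds in the manner of [13], except that the avoided point is the global optimum.

Section II describes the problem and the algorithms. Section III gives the network and the results. Section IV derives the limiting flow, and Section V proves the theorems. Section VI concludes. The auxiliary results are proved in the appendices.

*Notation:* $\bar z$ and $\Re z$ are the conjugate and real part of $z$, and $\mathrm j^2=-1$. $\mathbf A^\dagger$ is the pseudoinverse. A superscript $+$ marks the value after one round. Logarithms are natural. Constants $C$, and those implied by $O(\cdot)$, do not depend on $c$, $I$ or the round index.

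## II. System Model and Problem Formulation

### A. The Max-Min EE Problem

Each of $B$ BSs has $N$ antennas and serves $K$ single-antenna users. User $k$ of BS $b$ is denoted $b_k$. Its beamformer is $\mathbf w_{b_k}$, and its channel from BS $i$ is the row vector $\mathbf h_{i,b_k}$. With unit bandwidth, noise power $\sigma^2$, amplifier efficiency $\epsilon_{\rm PA}$ and circuit power $P_0$, the EE of BS $b$ is

$$f_b(\mathbf w)=\frac{\sum_k\log\Big(1+\frac{|\mathbf h_{b,b_k}\mathbf w_{b_k}|^2}{\sigma^2+\sum_{(i,j)\ne(b,k)}|\mathbf h_{i,b_k}\mathbf w_{i_j}|^2}\Big)}{\epsilon_{\rm PA}^{-1}\sum_k\|\mathbf w_{b_k}\|^2+P_0}.\tag{1}$$

The design problem is

$$\max_{\mathbf w}\ \min_b f_b(\mathbf w)\quad\text{subject to}\quad \textstyle\sum_k\|\mathbf w_{b_k}\|^2\le P_b\ \ \forall b.\tag{2}$$

### B. The Decentralized Algorithms

In [1], BS $b$ keeps an EE variable $\eta_b$, copies $\tau_{b,i_j}$ of the interference it causes, and copies $\tau'_{b_k,i}$ of the interference its users receive. Its convex local constraints are

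$$\eta_b\le 2a_bz_b-a_b^2t_b,\qquad g_{b_k}\le2\Re(\bar a_{b_k}\mathbf h_{b,b_k}\mathbf w_{b_k})-|a_{b_k}|^2q_{b_k},\tag{3a}$$

$$z_b^2\le\textstyle\sum_k\log(1+g_{b_k}),\qquad t_b\ge\epsilon_{\rm PA}^{-1}\sum_k\|\mathbf w_{b_k}\|^2+P_0,\tag{3b}$$

$$q_{b_k}\ge\sigma^2+\textstyle\sum_{j\ne k}|\mathbf h_{b,b_k}\mathbf w_{b_j}|^2+\sum_{i\ne b}\tau'_{b_k,i},\tag{3c}$$

$$\tau_{b,i_j}\ge\textstyle\sum_k|\mathbf h_{b,i_j}\mathbf w_{b_k}|^2\ \ (i\ne b),\qquad\sum_k\|\mathbf w_{b_k}\|^2\le P_b.\tag{3d}$$

The vector $\mathbf a$ collects the SCA parameters. A *refresh* recomputes them from the current local solution:

$$a_b=z_b/t_b,\qquad a_{b_k}=\mathbf h_{b,b_k}\mathbf w_{b_k}/q_{b_k}.\tag{4}$$

Rotating $\mathbf w_{b_k}$ and $a_{b_k}$ by a common phase changes nothing else, so we take $a_{b_k}>0$.

Let $\mathbf o$ stack all variables $\eta_b,\tau,\tau'$. Let $\mathbf 1_b$ be the unit vector of the entry $\eta_b$, and put $\mathbf 1=\sum_b\mathbf 1_b$. The consensus subspace $\mathcal V$ is defined by equality of all $\eta_b$ and by $\tau_{b,i_j}=\tau'_{i_j,b}$. Let $\mathbf P$ be the orthogonal projector onto $\mathcal V$, and put $\mathbf Q=\mathbf I-\mathbf P$.

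An ADMM *round* sets $\boldsymbol\nu=\mathbf P(\mathbf o+\boldsymbol\lambda/c)$, minimizes the augmented Lagrangian over (3), and sets $\boldsymbol\lambda^+=\boldsymbol\lambda+c(\mathbf o^+-\boldsymbol\nu)$. In terms of $\mathbf r=\boldsymbol\nu-\boldsymbol\lambda/c=\mathbf P\mathbf o-\mathbf Q\boldsymbol\lambda/c$, this reads

$$\mathbf o^+=\arg\min_{(3)}\ -\mathbf 1^T\mathbf o+\tfrac c2\|\mathbf o-\mathbf r\|^2,\qquad \mathbf r^+=\mathbf P\mathbf o^++\mathbf Q(\mathbf r-\mathbf o^+).\tag{5}$$

We study infinite runs of three methods.

- *Exact SCA* solves the convex consensus problem between refreshes. It is Algorithm 1 of [1] with exact inner solves.
- *Method $\mathsf A(I)$* performs at most $I$ rounds between refreshes, on any schedule. It is the capped variant in [1, Sec. IV-A], and $\mathsf A(1)$ is Algorithm 2.
- *Direct ADMM* replaces (3a) by $\eta_b\le z_b^2/t_b$ and $g_{b_k}\le|\mathbf h_{b,b_k}\mathbf w_{b_k}|^2/q_{b_k}$, and solves (5) globally.

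To *start from* $\mathbf w^0$ means to give all slack variables and copies their true values at $\mathbf w^0$, with $z_b>0$, and then refresh. With $\boldsymbol\lambda^0=\mathbf 0$, this is how we read the initialization in [1, Sec. VI].

## III. A Three-Cell Network and the Main Results

### A. The Network

Index the BSs by $b\in\mathbb Z/3\mathbb Z$ and the users by $k\in\{+,-\}$. Let $\mathbf e_+,\mathbf e_-$ be the standard basis of $\mathbb C^2$. Set

$$\mathbf h_{b,b_k}=\mathbf e_k^T,\quad \mathbf h_{b+1,b_k}=\sqrt\gamma\,\mathbf e_k^T,\quad \mathbf h_{b-1,b_k}=\sqrt\gamma\,\mathbf e_{-k}^T,\quad \gamma^2=\tfrac4{15}(1+\delta^2),\tag{6}$$

and take $\sigma^2=2-2\gamma$, $P_b=2$ and $\epsilon_{\rm PA}=1/2$. Throughout, $\delta>0$ is fixed and sufficiently small, and $P_0$ is fixed and sufficiently large. Neither depends on $c$ or $I$. In particular, $0.51<\gamma<0.52$.

Write $T=P_0+4$. At $\mathbf w^*_{b_k}=\mathbf e_k$, every BS has EE $f^*=2\log(3/2)/T$. Define the gap $\Delta(\mathbf w)=f^*-\min_bf_b(\mathbf w)$.

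For $\mathbf w_{b_\pm}=\sqrt{1\pm x_b}\,\mathbf e_\pm$, user $b_\pm$ sees interference plus noise $2\pm v_b$, where $v_b=\gamma(x_{b+1}-x_{b-1})$. Hence

$$f_b=f^*+\frac{\Phi_b(\mathbf x)}{9T}+O(\|\mathbf x\|^4),\qquad\Phi_b(\mathbf x)=\tfrac94v_b^2-(x_b+v_b)^2.\tag{7}$$

Put $\omega=e^{2\pi\mathrm j/3}$ and $x_b=s+\Re(\chi\omega^b)$, with $s\in\mathbb R$ and $\chi\in\mathbb C$. Then $v_b=\Re(\mathrm j\sqrt3\gamma\chi\omega^b)$. With $\mu=1+\mathrm j\sqrt3\gamma$ and $\mu_1=\mu+\delta^2/2$, expanding the squares gives

$$\Phi_b=-s^2+\tfrac{\delta^2}2|\chi|^2-\Re\big[(2s\mu\chi+\bar\mu_1\bar\chi^2)\,\omega^b\big].\tag{8}$$

Two consequences drive the paper.

1. *The minimum of the $\Phi_b$ is negative in every direction.* At $\delta=0$, their sum is negative if $s\neq0$. If $s=0\neq\chi$, they sum to zero and are not all zero. By compactness, $\min_b\Phi_b\le-\|\mathbf x\|^2/C$ uniformly for small $\delta$.
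2. *Every convex combination of the $\Phi_b$ is positive in some direction.* At $s=0$, its average over the phase of $\chi$ is $\delta^2|\chi|^2/2$.

### B. Main Results

We first record that the network poses no local difficulty for exact SCA.

**Proposition 1.** *(a) Every feasible $\mathbf w$ satisfies $\Delta(\mathbf w)\ge\operatorname{dist}(\mathbf w,\mathcal W^*)^2/C$, where $\mathcal W^*$ is the set of phase rotations of $\mathbf w^*$.*

*(b) There is $\Delta_0>0$ such that $\Delta$ tends to zero at a linear rate under exact SCA whenever $\Delta(\mathbf w^0)\le\Delta_0$. Every stationary point of (2) with $\Delta\le\Delta_0$ lies in $\mathcal W^*$.*

The proof is in Appendix A. Below, $\mathbf w^l$ denotes the beamformers after $l$ rounds.

**Theorem 1.** *There are constants $c_0$ and $C$ with the following property. For all $I\ge1$ and $c\ge c_0I$, there is a nonempty open set of feasible $\mathbf w^0$, within distance $C/c$ of $\mathbf w^*$, from which $\mathsf A(I)$ with $\boldsymbol\lambda^0=\mathbf 0$ satisfies*

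$$\frac1{Cc^2}\le\Delta(\mathbf w^l)\le\frac C{c^2}\quad\text{for all large }l.\tag{9}$$

*In every sufficiently late block of $\lceil Cc\rceil$ rounds, each power $\|\mathbf w^l_{b_k}\|^2$ rises above $1+1/(Cc)$ and falls below $1-1/(Cc)$. The same holds for direct ADMM with $c\ge c_0$.*

By Proposition 1(b), for $c_0$ large no accumulation point of these runs is stationary. Their subproblems determine the beamformers uniquely up to phases, so tie-breaking plays no role. The next result uses starts that do not depend on $c$.

**Theorem 2.** *There are $c_0,r_0>0$ and an optimal multiplier $\boldsymbol\lambda^*$ with the following property. Fix $c\ge c_0$, and start $\mathsf A(1)$ or direct ADMM from $\mathbf w^*$. For Lebesgue-almost every $\boldsymbol\lambda^0$ with $\|\boldsymbol\lambda^0-\boldsymbol\lambda^*\|<r_0$, we have $\limsup_l\Delta(\mathbf w^l)>0$.*

By Fubini's theorem, almost every such start fails for almost every $c\ge c_0$. The last result places no restriction on $c$ and $I$.

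**Theorem 3.** *Let $c>0$ and $I\ge1$. Consider the map of $(\mathbf r,\mathbf a)$ given by exactly $I$ rounds followed by a refresh. At every fixed point with beamformers $\mathbf w^*$ at which the local subproblems satisfy strict complementarity, its Jacobian has a real eigenvalue greater than one.*

## IV. Dynamics for Large Penalty Parameters

### A. Solution of the Local Subproblems

Call the *face* the set of local points at which $\mathbf w_{b_\pm}=\sqrt{1\pm x_b}\,\mathbf e_\pm$, $z_b>0$, and all constraints (3) are tight. It is parametrized by $\boldsymbol\xi\in\mathbb R^{15}$, which lists the three $x_b$ and the twelve deviations $\tau'-\gamma$. On the face, $\eta_b$ equals

$$\tilde f_b(\mathbf p,\mathbf q)=2a_b\Big[\sum_k\log\big(1+2a_{b_k}\sqrt{p_k}-a_{b_k}^2q_k\big)\Big]^{1/2}-a_b^2(2p_++2p_-+P_0),\tag{10}$$

evaluated at $p_\pm=1\pm x_b$ and $q_k=\sigma^2+\sum_i\tau'_{b_k,i}$.

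The function (10) is concave in $\boldsymbol\xi$. It is at most the true EE at $(\mathbf p,\mathbf q)$, with equality at the parameters $\hat{\mathbf a}(\boldsymbol\xi)$ that (4) gives when $z_b^2$ is the true sum rate. Let $\mathbf o^*$ and $\mathbf a^*$ be the values at $\mathbf w^*$, and let $\boldsymbol\Lambda$ be the derivative of $\hat{\mathbf a}$ at $\mathbf 0$. On the face we then have

$$\mathbf o=\mathbf o^*+\mathbf A\boldsymbol\xi+\textstyle\sum_b\rho_b(\boldsymbol\xi,\mathbf a)\mathbf 1_b,\tag{11}$$

$$\rho_b=\tfrac12\boldsymbol\xi^T\mathbf H_b\boldsymbol\xi-\tfrac12\|\mathbf W_b^{1/2}(\mathbf a-\mathbf a^*-\boldsymbol\Lambda\boldsymbol\xi)\|^2+O\big(\|(\boldsymbol\xi,\mathbf a-\mathbf a^*)\|^3\big).\tag{12}$$

Here $\rho_b$ is analytic, $\mathbf H_b$ is the Hessian of the true EE, and $\mathbf W_b\succeq\mathbf 0$. For direct ADMM, drop $\mathbf a$ and set $\mathbf W_b=\mathbf 0$.

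At $\mathbf w^*$, the derivatives of the EE in $q_k$ and $p_k$ are $-\zeta$ and $f_p$, where

$$\zeta=1/(6T),\qquad f_p=(2-O(1/T))\,\zeta .$$

Thus the $\tau$ entries of $\mathbf A\boldsymbol\xi$ are $\pm\gamma x_b$, and its $\tau'$ entries are the deviations. Its $\eta_b$ entry is $-\zeta$ times the sum of the four deviations at BS $b$. The matrix $\mathbf A$ is injective.

For $\mathbf n\in\mathbb R^{27}$, let $n_b$ be its $\eta_b$ entry, and call the negatives of its $\tau$ entries *prices*. Each beam reaches one user in each other cell, so it has two prices. Call $\mathbf n$ *admissible* if all $n_b$ and all prices are positive and, for every beam $b_k$, the number $n_bf_p$ exceeds $\gamma$ times the sum of its two prices. At $\mathbf w^*$, this expresses strict complementarity.

**Lemma 1.** *Let $\mathbf n=\mathbf 1+c(\mathbf r-\mathbf o)$, with $\mathbf o$ as in (11), lie in a given compact set of admissible vectors. Suppose that $(\boldsymbol\xi,\mathbf a)$ is sufficiently close to $(\mathbf 0,\mathbf a^*)$ and that*

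$$\mathbf A^T\mathbf n+\textstyle\sum_bn_b\nabla_{\boldsymbol\xi}\rho_b=\mathbf 0.\tag{13}$$

*Then this point of the face is the unique solution in (5). For direct ADMM the same holds for large $c$, up to phases and the signs of the $z_b$.*

The proof is in Appendix B.

### B. Slow and Fast Variables

Let $\mathcal T=\operatorname{range}\mathbf A$, with orthogonal projector $\boldsymbol\Pi$, and put

$$\mathbf D=\mathbf P\boldsymbol\Pi+\mathbf Q(\mathbf I-\boldsymbol\Pi)=\tfrac12\big[\mathbf I+(2\mathbf P-\mathbf I)(2\boldsymbol\Pi-\mathbf I)\big].$$

This is the Douglas–Rachford operator of two subspaces [14]. It averages the identity and an orthogonal matrix, so it is a strict contraction on the orthogonal complement of its fixed space. The fixed space is $(\mathcal V\cap\mathcal T)\oplus(\mathcal V^\perp\cap\mathcal T^\perp)$. Both parts can be read off from $\mathbf A$.

- Let $\mathbf L\mathbf x$ be the vector $\boldsymbol\xi$ with splits $\mathbf x$ in which each $\tau'$ equals its partner $\tau$. Put $\mathbf G=\mathbf A\mathbf L$. Then $\mathcal V\cap\mathcal T=\operatorname{range}\mathbf G$ and $\|\mathbf G\mathbf x\|^2=8\gamma^2\|\mathbf x\|^2$.
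- For $\mathbf Y\in\mathbb R^3$ with zero sum, let $\mathbf N\mathbf Y$ have entries $Y_b$ at $\eta_b$, $\zeta Y_b$ at the copies $\tau'$ of BS $b$, and $-\zeta Y_b$ at their partners. These vectors form $\mathcal V^\perp\cap\mathcal T^\perp$, and $\|\mathbf N\mathbf Y\|^2=(1+8\zeta^2)\|\mathbf Y\|^2$.

Let $\boldsymbol\lambda^*$ have entries $0,\zeta,-\zeta$ at $\eta_b,\tau,\tau'$, respectively, and put $\mathbf n^*=\mathbf 1-\boldsymbol\lambda^*$. Then $\boldsymbol\lambda^*\in\mathcal V^\perp$, $\mathbf A^T\mathbf n^*=\mathbf 0$, and $\mathbf n^*$ is admissible. So $\boldsymbol\lambda^*$ is an optimal multiplier.

Set $\varepsilon=1/c$. We describe the state by

$$\mathbf u=c(\mathbf r-\mathbf o^*)+\boldsymbol\lambda^*=\mathbf G\mathbf X+\mathbf N\mathbf Y+\mathbf u_\perp,\qquad\boldsymbol\psi=c(\mathbf a-\mathbf a^*)-\boldsymbol\Lambda\mathbf L\mathbf X,\tag{14}$$

where the decomposition of $\mathbf u$ is orthogonal. The slow variable is $\mathbf Z=(\mathbf X,\mathbf Y)$ and the fast variable is $\mathbf F=(\mathbf u_\perp,\boldsymbol\psi)$. The slow variable will follow the flow

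$$\dot{\mathbf X}=\alpha\sum_b(1+Y_b)\nabla\Phi_b(\mathbf X),\qquad\dot Y_b=-\beta\Big(\Phi_b(\mathbf X)-\tfrac13\sum_i\Phi_i(\mathbf X)\Big),\tag{15}$$

where $\alpha=1/(72\gamma^2T)$ and $\beta=1/(9T(1+8\zeta^2))$.

**Lemma 2.** *Let $(\mathbf u,\boldsymbol\psi)$ range over a compact set on which $\mathbf n^*+(\mathbf I-\boldsymbol\Pi)\mathbf u$ is admissible. For small $\varepsilon$, the solution in (5) is unique in the sense of Lemma 1 and lies on the face. With $m=\|\mathbf X\|+\|\mathbf F\|$ and $m_1=\|\mathbf F\|+\varepsilon m$,*

$$c\,\boldsymbol\xi=\mathbf L\mathbf X+\mathbf A^\dagger\mathbf u_\perp+O(\varepsilon m),\qquad\mathbf u_\perp^+=\mathbf D\mathbf u_\perp+O(\varepsilon m),\tag{16a}$$

$$\mathbf X^+=\mathbf X+\varepsilon\dot{\mathbf X}+O(\varepsilon m_1),\qquad\mathbf Y^+=\mathbf Y+\varepsilon\dot{\mathbf Y}+O(\varepsilon mm_1).\tag{16b}$$

*If a refresh follows, then $\boldsymbol\psi^+=\boldsymbol\Lambda\mathbf A^\dagger\mathbf u_\perp+O(\varepsilon m)$. The new state is analytic in $(\mathbf u,\boldsymbol\psi,\varepsilon)$, including at $\varepsilon=0$.*

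The proof is in Appendix C.

### C. The Limiting Flow

Write $X_b=s+\Re(\chi\omega^b)$ and $Y_b=-\Re(\bar y\omega^b/\mu_1)$, with $y\in\mathbb C$. Put $\kappa=\mu/\bar\mu_1$. By (8), the flow (15) becomes

$$\dot s=\alpha\big(-2s+\Re(\kappa y\chi)\big),\quad\dot\chi=2\alpha(\delta^2\chi+y\bar\chi+\bar\kappa s\bar y),\quad\dot y=-\beta|\mu_1|^2(\chi^2+2\bar\kappa s\bar\chi).$$

A rotation $(\chi,y)\mapsto(e^{\mathrm j\theta}\chi,e^{2\mathrm j\theta}y)$ makes $\kappa$ positive. Rescaling time and $(s,\chi)$ then gives

$$\dot s=-s+\tfrac\kappa2\Re(y\chi),\qquad\dot\chi=\delta^2\chi+y\bar\chi+\kappa s\bar y,\qquad\dot y=-\chi^2-2\kappa s\bar\chi.\tag{17}$$

Here $\kappa=|\mu/\mu_1|=1-O(\delta^2)$ and $|Y_b|\le|y|$. The system (17) does not involve $P_0$. For $E=2s^2+|\chi|^2+|y|^2$, it gives

$$\dot E=2\delta^2|\chi|^2-4s^2.\tag{18}$$

**Lemma 3.** *For small $\delta>0$, the system (17) has an exponentially stable periodic orbit $\mathcal C$. Along $\mathcal C$, $\mathbf X$ is never zero and each $X_b$ takes both signs. The basin of $\mathcal C$ contains a point $\mathbf Z^\circ=(\mathbf X^\circ,\mathbf 0)$ along whose forward orbit $|y|=O(\delta)$.*

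**Lemma 4.** *Fix a sufficiently small $E_0>0$. For small $\delta>0$, there are polynomials $V(\mathbf Z)$ and $U(\mathbf Z)$, both even in $\mathbf X$, such that:*

*(a) $|V-E|\le E/10$ when $E\le E_0$, and $\dot V\le-\|\mathbf X\|^2/C$ when $E_0/4\le E\le E_0$;*

*(b) $\dot U\le-\|\mathbf X\|^2/C$ when $|y|\le1$ and $\|\mathbf X\|\le1/C$.*

These lemmas are proved in Appendices D and E.

## V. Nonconvergence Analysis

Define $\mathbf D_0(\mathbf u_\perp,\boldsymbol\psi)=(\mathbf D\mathbf u_\perp,\boldsymbol\Lambda\mathbf A^\dagger\mathbf u_\perp)$. Its spectral radius is below one. We measure $\mathbf F$ in a norm for which $\|\mathbf D_0\|<\varrho<1$.

### A. Proof of Theorem 1

*The start.* Take $\boldsymbol\lambda^0=\mathbf 0$ and

$$\mathbf w^0_{b_\pm}=\big(1-\varepsilon\zeta/(2\gamma)\pm\varepsilon X_b^\circ\big)^{1/2}\mathbf e_\pm .$$

These beamformers are strictly feasible. They give $\boldsymbol\psi^0=O(1)$ and $\mathbf u^0=\mathbf G\mathbf X^\circ+\mathbf u_\perp^\circ+O(\varepsilon)$. The vector $\mathbf u^\circ_\perp$ has all $\tau$ entries equal to $\zeta/2$, all $\tau'$ entries equal to $-3\zeta/2$, and equal $\eta_b$ entries of size $O(\zeta^2)$.

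*Admissibility during the transient.* The vectors with one common value for each of $\eta,\tau,\tau'$ form a three-dimensional space. It is invariant under $\mathbf P$ and $\boldsymbol\Pi$, and orthogonal to the fixed space of $\mathbf D$. On this space, as $\zeta\to0$, the maps $\boldsymbol\Pi$ and $\mathbf D$ tend to

$$(\eta,\tau,\tau')\mapsto(0,0,\tau')\quad\text{and}\quad(\eta,\tau,\tau')\mapsto\big(0,\tfrac{\tau+\tau'}2,\tfrac{\tau'-\tau}2\big).$$

In this limit, the pairs $(\tau,\tau')$ of $\mathbf D^l\mathbf u_\perp^\circ/\zeta$ are

$$(\tfrac12,-\tfrac32),\quad(-\tfrac12,-1),\quad(-\tfrac34,-\tfrac14),\quad(-\tfrac12,\tfrac14),\quad\dots$$

Their length shrinks by the factor $1/\sqrt2$ at each step, so $|\tau|\le3/4$ throughout. The limit is uniform in $l$, because the limiting map is a strict contraction.

Hence $\mathbf n^*+(\mathbf I-\boldsymbol\Pi)\mathbf D^l\mathbf u^\circ_\perp$ has $n_b=1+o(1)$ and prices within $o(\zeta)$ of $[\zeta/4,7\zeta/4]$. Since $2-\frac72\gamma>0.18$, it is admissible for large $P_0$, uniformly in $l$. It stays admissible after adding $\mathbf N\mathbf Y$ with $\|\mathbf Y\|=O(\delta)$.

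Let $\mathcal O$ be the closure of the forward orbit of $\mathbf Z^\circ$. For some $\iota>0$, Lemma 2 therefore applies on the compact set defined by

$$\operatorname{dist}(\mathbf Z,\mathcal O)\le\iota,\qquad\operatorname{dist}(\mathbf u_\perp,\{\mathbf D^l\mathbf u_\perp^\circ\}_{l\ge0})\le\iota,\qquad\|c(\mathbf a-\mathbf a^*)\|\le K_0.\tag{19}$$

We choose $K_0$ to exceed by at least one both the initial value of $\|c(\mathbf a-\mathbf a^*)\|$ and the maximum of $\|\boldsymbol\Lambda\mathbf A^\dagger\mathbf u\|$ under the first two conditions. A refresh then preserves the third condition.

*Tracking.* While (19) holds, (16a) gives $\mathbf u_\perp^l=\mathbf D^l\mathbf u_\perp^0+O(\varepsilon)$. This preserves the second condition. A round without a refresh changes $\boldsymbol\psi$ by $O(\varepsilon)$, so

$$\|\mathbf F^l\|=O\big(\varrho^{\max(l-I,0)}+I\varepsilon\big).$$

Fix $t_0>0$ and a block of $\lceil t_0/\varepsilon\rceil$ rounds. The remainders in (16b) sum to $O(I\varepsilon)$ over the block. By the discrete Gronwall inequality, $\mathbf Z^l$ stays within $O(I\varepsilon)$ of the solution of (15) that agrees with it at the start of the block. This error is $O(1/c_0)$, with a constant depending on $t_0$.

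*All times.* By Lemma 3, we can choose $\iota'<\iota$ and then $t_0$ with two properties.

1. Solutions that start within $\iota'$ of $\mathbf Z^\circ$ or of $\mathcal C$ stay within $\iota/2$ of $\mathcal O$. From time $t_0$ on, they are within $\iota'/2$ of $\mathcal C$.
2. Solutions that start within $\iota'$ of $\mathcal C$ keep $\|\mathbf X\|\ge3\theta_0$. By time $t_0$, they take each $X_b$ above $3\theta_0$ and below $-3\theta_0$. Here $\theta_0>0$ depends only on $\mathcal C$.

Choose $c_0$ so that the tracking error is below $\min(\iota'/4,\theta_0)$. By induction, (19) holds forever, and every block after the first starts within $\iota'$ of $\mathcal C$.

By (16a), the powers produced from state $l$ are $1\pm\varepsilon\big(X_b^l+O(\varrho^l+\varepsilon)\big)$. This gives the stated oscillation. The bounds (9) follow from Proposition 1(a) and (7).

The argument tolerates small changes of $(\mathbf u^0,\boldsymbol\psi^0)$, and these depend continuously on $\mathbf w^0$. It therefore applies to an open set of starts. For direct ADMM, omit $\boldsymbol\psi$. ∎

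### B. Proof of Theorem 2

Now $\mathbf X^0=\mathbf 0$, $\boldsymbol\psi^0=\mathbf 0$ and $\mathbf u^0=-\mathbf Q(\boldsymbol\lambda^0-\boldsymbol\lambda^*)$. Lemma 2 applies on the set where $E\le E_0$ and $\|\mathbf F\|\le r_1$, for small $E_0$ and $r_1$. Every round there satisfies

$$\mathbf F^+=\mathbf D_0\mathbf F+O(\varepsilon m).\tag{20}$$

*Step 1: The run stays in this set.* Let $S(\mathbf Z)$ be a polynomial that is even in $\mathbf X$. Since $\nabla_{\mathbf X}S=O(\|\mathbf X\|)$, (16b) gives

$$S(\mathbf Z^+)-S(\mathbf Z)=\varepsilon\dot S+O(\varepsilon mm_1).$$

By (20), $\|\mathbf F^+\|^2\le\varrho\|\mathbf F\|^2+C\varepsilon^2\|\mathbf X\|^2$. Young's inequality now gives a constant $K_S$ such that, for small $\varepsilon$,

$$\dot S\le-\|\mathbf X\|^2/C\ \Longrightarrow\ S+K_S\varepsilon\|\mathbf F\|^2\text{ decreases by at least }\varepsilon m^2/K_S.\tag{21}$$

For small $r_0$ and $\varepsilon$, the inequalities $\|\mathbf F\|\le r_1$ and $V+K_V\varepsilon\|\mathbf F\|^2\le E_0/2$ hold initially. The first persists by (20). The second persists by (21) when $E\ge E_0/4$, and otherwise because $\mathbf Z$ moves by $O(\varepsilon)$. By Lemma 4(a), $E$ never reaches $E_0$.

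*Step 2: If $\Delta(\mathbf w^l)\to0$, the state converges to a fixed point.* By Proposition 1(a), the power splits tend to zero. Equations (20) and (16a) give

$$\limsup\|\mathbf F\|\le C\varepsilon\limsup\|\mathbf X\|,\qquad\limsup\|\mathbf X\|\le C\varepsilon\limsup\|\mathbf X\|.$$

So $m\to0$. Applying (21) to $U$ shows that $\sum_lm^2<\infty$. Since $\|\mathbf Y^+-\mathbf Y\|=O(\varepsilon m^2)$, the state converges to a point with $\mathbf X=\mathbf F=\mathbf 0$. Every such point is fixed, by Lemma 2.

*Step 3: The multipliers control all five slow coordinates.* The initial fast part $\mathbf u^0_\perp$ ranges over a neighborhood of zero in the 12-dimensional space $\mathcal U=\operatorname{range}(\mathbf Q\mathbf A)$. For $\mathbf u'\in\mathcal U$, put

$$\bar{\boldsymbol\xi}(\mathbf u')=\textstyle\sum_{l\ge0}\mathbf A^\dagger\mathbf D^l\mathbf u'.$$

Since $\mathbf Q(\mathbf I-\mathbf D)=\mathbf Q\boldsymbol\Pi$, we have $\mathbf Q\mathbf A\bar{\boldsymbol\xi}=\mathbf u'$. Also $\mathbf G^T\mathbf A\bar{\boldsymbol\xi}=\mathbf 0$. Thus $\bar{\boldsymbol\xi}$ maps $\mathcal U$ onto the 12-dimensional space $\ker(\mathbf G^T\mathbf A)$.

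Put $\mathbf H=\sum_b\mathbf H_b$ and $\mathbf W=\sum_b\mathbf W_b$. We claim that $\mathbf L^T\mathbf H$ maps this kernel onto $\mathbb R^3$. Otherwise $\mathbf H\mathbf L\mathbf x=\mathbf A^T\mathbf G\mathbf x'$ for some $\mathbf x\ne\mathbf 0$ and some $\mathbf x'$.

On the left, both $\tau'$ entries of user $b_+$ equal $\big(v_b/4-(x_b+v_b)/9\big)/T$, and the $x_b$ entry is $-2(x_b+v_b)/(9T)$. On the right, those two $\tau'$ entries are $\gamma x'_{b+1}$ and $-\gamma x'_{b-1}$. Hence $x'_{b+1}=-x'_{b-1}$ for all three $b$, which forces $\mathbf x'=\mathbf 0$. Then $x_b+v_b=v_b=0$, so $\mathbf x=\mathbf 0$. This proves the claim.

Fix a three-dimensional subspace $\mathcal U_0\subset\mathcal U$ on which $\mathbf L^T\mathbf H\bar{\boldsymbol\xi}$ is invertible. Vary $\mathbf u^0$ in the direction $\mathbf N\mathbf Y_0'+\varepsilon^{-1}\mathbf u'$, where $\mathbf u'\in\mathcal U_0$ and $\|\mathbf Y_0'\|+\|\mathbf u'\|=1$. By the analyticity in Lemma 2, the derivatives $(\mathbf Z',\mathbf F')$ of the state satisfy

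$$\mathbf Z'^+=\mathbf Z'+O\big(\varepsilon\|(\mathbf Z',\mathbf F')\|\big),\qquad\mathbf F'^+=\mathbf D_0\mathbf F'+O\big(\varepsilon\|(\mathbf Z',\mathbf F')\|\big).\tag{22}$$

Take $l_0=O(\log c)$ with $\varrho^{l_0}\le\varepsilon^2$. For $l\le l_0$, the state is $O(r_0+\varepsilon l_0)$, and (22) gives

$$\mathbf Z'=O(1),\qquad\mathbf F'=O(\varepsilon^{-1}\varrho^l+\varepsilon),\qquad\mathbf F'=\varepsilon^{-1}\mathbf D_0^l(\mathbf u',\mathbf 0)+O(1).$$

Consider the linear parts of the slow increments at the zero state and $\varepsilon=0$. By (26) in Appendix C, that of $(\mathbf Y^+-\mathbf Y)/\varepsilon$ is zero, and that of $(\mathbf X^+-\mathbf X)/\varepsilon$ is

$$(8\gamma^2)^{-1}\mathbf L^T\big[\mathbf H(\mathbf L\mathbf X+\mathbf A^\dagger\mathbf u_\perp)+\boldsymbol\Lambda^T\mathbf W(\boldsymbol\psi-\boldsymbol\Lambda\mathbf A^\dagger\mathbf u_\perp)\big].$$

The term containing $\mathbf W$ telescopes along $\mathbf D_0^l(\mathbf u',\mathbf 0)$. Summing over the first $l_0$ rounds gives $\mathbf F'=O(\varepsilon)$ and

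$$\mathbf Z'=\big((8\gamma^2)^{-1}\mathbf L^T\mathbf H\bar{\boldsymbol\xi}(\mathbf u'),\ \mathbf Y'_0\big)+O(r_0+\varepsilon l_0).$$

For small $r_0$ and $\varepsilon$, we conclude that $\mathbf Z'\ne\mathbf 0$ and $\|\mathbf F'\|\le\|\mathbf Z'\|$. By (22), both properties persist.

Call a five-dimensional subspace of the cone $\|\mathbf F'\|\le\|\mathbf Z'\|$ *horizontal*. Restrict $\mathbf u^0$ to any slice parallel to $\operatorname{range}\mathbf N\oplus\mathcal U_0$. We have shown that, for each $l\ge l_0$, the derivative of the state on this slice has horizontal range.

*Step 4: Convergent starts form a null set.* We use the center-stable manifold theorem, which does not require invertibility [15, Thm. 5.1]. A fixed point of a $C^1$ map has a neighborhood such that every point whose forward orbit stays in it lies on one $C^1$ manifold. That manifold is tangent to the generalized eigenspace of the eigenvalues of modulus at most one.

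At a fixed point from Step 2, the Jacobian in $(\mathbf Z,\mathbf F)$ is

$$\begin{pmatrix}\mathbf I+\varepsilon\mathbf J+O(\varepsilon^2)&O(\varepsilon)\\O(\varepsilon)&\mathbf D_0+O(\varepsilon)\end{pmatrix},\qquad\mathbf J=\operatorname{diag}\Big(\alpha\sum_b(1+Y_b)\nabla^2\Phi_b,\ \mathbf 0\Big).$$

By the second consequence of (8), $\mathbf J$ has a positive eigenvalue, bounded away from zero uniformly in $\mathbf Y$. Taking a Schur complement shows that the Jacobian has an eigenvalue of modulus greater than one. The fast part of its left eigenvector is $O(\varepsilon)$ times the slow part.

The center-stable manifold therefore lies in a $C^1$ hypersurface whose normal, near the fixed point, is orthogonal to no horizontal subspace. By Step 3, the points of a slice that reach this hypersurface at a given time $l\ge l_0$ form a null set.

Countably many such neighborhoods cover the fixed points. By Step 2, every run with $\Delta\to0$ reaches one of the corresponding hypersurfaces at some time $l\ge l_0$. Fubini's theorem over the slices completes the proof. ∎

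### C. Proof of Theorem 3

At such a fixed point, $\mathbf n$ is admissible and $\sum_bn_b=3$. In this proof put

$$\mathbf H=\textstyle\sum_bn_b\mathbf H_b,\qquad\mathbf M=\sum_bn_b\boldsymbol\Lambda^T\mathbf W_b\boldsymbol\Lambda,\qquad\mathbf S=\mathbf M-\mathbf H.$$

Concavity of (10) gives $\mathbf S\succeq\mathbf 0$, and strict concavity of $\sqrt{p_k}$ gives $\mathbf L^T\mathbf S\mathbf L\succ\mathbf 0$. By the implicit function theorem and Lemma 1, (13) determines the nearby solutions smoothly.

We linearize, let $\mathbf r$ denote the deviation from the fixed point, and absorb $\sqrt c$ into $\mathbf A$ and $\mathbf r$. Suppose that $\mathbf a-\mathbf a^*=\boldsymbol\Lambda\boldsymbol\xi_0$, and put $\mathbf g=\mathbf M\boldsymbol\xi_0$. With $\mathbf C=(\mathbf A^T\mathbf A+\mathbf S)^{-1}$ and $\mathbf R=\mathbf P-\mathbf Q$, a round is

$$\boldsymbol\xi=\mathbf C(\mathbf A^T\mathbf r+\mathbf g),\qquad\mathbf r^+=\mathbf R\mathbf A\boldsymbol\xi+\mathbf Q\mathbf r=\mathbf K\mathbf r+\mathbf R\mathbf A\mathbf C\mathbf g,\tag{23}$$

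where

$$\mathbf K=\mathbf R(\mathbf A\mathbf C\mathbf A^T-\mathbf Q)=\tfrac12\big[\mathbf I+\mathbf R(2\mathbf A\mathbf C\mathbf A^T-\mathbf I)\big].$$

A refresh replaces $\boldsymbol\xi_0$ by the last $\boldsymbol\xi$. The first expression for $\mathbf K$ shows that every $\mathbf K^i\mathbf R$ is symmetric. The second shows that $\mathbf K$ averages $\mathbf I$ with a nonexpansive matrix. Hence $\mathbf K^i$ tends to a projector $\mathbf K^\infty$ onto the fixed space of $\mathbf K$.

Fix any $\mathbf g$. For $\vartheta>1$, define

$$\mathbf r_\vartheta=(\vartheta\mathbf I-\mathbf K^I)^{-1}\textstyle\sum_{i=0}^{I-1}\mathbf K^i\mathbf R\mathbf A\mathbf C\mathbf g.$$

Then $I$ rounds take $\mathbf r_\vartheta$ to $\vartheta\mathbf r_\vartheta$. Write the last $\boldsymbol\xi$ as $\boldsymbol\Theta(\vartheta)\mathbf g$. The matrix $\boldsymbol\Theta(\vartheta)$ is $\mathbf C$ plus a convergent linear combination of the matrices $\mathbf C\mathbf A^T\mathbf K^i\mathbf R\mathbf A\mathbf C$. It is therefore symmetric. It is also continuous in $\vartheta$ and bounded as $\vartheta\to\infty$.

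We next find its limit as $\vartheta\downarrow1$. A stationary state of (23) has $\mathbf Q\mathbf A\boldsymbol\xi=\mathbf 0$ and $\mathbf r-\mathbf A\boldsymbol\xi\in\mathcal V^\perp$. This forces

$$\boldsymbol\xi=\mathbf L(\mathbf L^T\mathbf S\mathbf L)^{-1}\mathbf L^T\mathbf g.$$

For this $\boldsymbol\xi$, the vector $\mathbf S\boldsymbol\xi-\mathbf g$ is orthogonal to $\operatorname{range}\mathbf L=\ker(\mathbf Q\mathbf A)$. It thus equals $\mathbf A^T\mathbf n'$ for some $\mathbf n'\in\mathcal V^\perp$, and $\mathbf r_1=\mathbf A\boldsymbol\xi+\mathbf n'$ is stationary. Consequently

$$\mathbf r_\vartheta=(\vartheta\mathbf I-\mathbf K^I)^{-1}(\mathbf I-\mathbf K^I)\mathbf r_1\ \longrightarrow\ (\mathbf I-\mathbf K^\infty)\mathbf r_1 .$$

The limit is again stationary, so $\boldsymbol\Theta(\vartheta)\to\mathbf L(\mathbf L^T\mathbf S\mathbf L)^{-1}\mathbf L^T$.

The largest eigenvalue of $\mathbf M^{1/2}\boldsymbol\Theta(\vartheta)\mathbf M^{1/2}$ therefore tends to

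$$\max_{\mathbf x\ne\mathbf 0}\frac{\mathbf x^T\mathbf L^T(\mathbf S+\mathbf H)\mathbf L\mathbf x}{\mathbf x^T\mathbf L^T\mathbf S\mathbf L\mathbf x}>1.$$

The inequality holds because $\mathbf x^T\mathbf L^T\mathbf H\mathbf L\mathbf x=\frac2{9T}\sum_bn_b\Phi_b(\mathbf x)$ is positive for some $\mathbf x$. By the intermediate value theorem, this eigenvalue equals $\vartheta$ for some $\vartheta>1$.

Let $\mathbf g'$ be a corresponding eigenvector. Put $\mathbf g=\mathbf M^{1/2}\mathbf g'\ne\mathbf 0$ and $\boldsymbol\xi_0=\boldsymbol\Theta(\vartheta)\mathbf g/\vartheta$. Then $\mathbf M\boldsymbol\xi_0=\mathbf g$, and the linearized map multiplies the nonzero state $(\mathbf r_\vartheta,\boldsymbol\Lambda\boldsymbol\xi_0)$ by $\vartheta$. ∎

### D. Consequences for the Choice of Penalty

**Corollary 1.** *On the network (6), the descent inequality [1, Lemma 2] fails for every choice of its constant $\tilde d$.*

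*Proof:* Take $c>\max(c_0,\sqrt2\,\tilde d)$ and a run from Theorem 1. The augmented Lagrangian is bounded along it. The inequality would then make the squared increments of the copies $\tau$ summable. But these copies move by a fixed amount in every late block of a fixed length. ∎

**Corollary 2.** *For every $c>0$ and $I\ge1$, there are power and noise parameters, a nonempty open set of complex channels with $(B,K,N)=(3,2,2)$, and a nonempty open set of starts, for which the transmit powers of $\mathsf A(I)$ with $\boldsymbol\lambda^0=\mathbf 0$ do not converge.*

*Proof:* Divide $P_b$ and $P_0$ by a number $M$, and multiply the channels and $\sigma^2$ by $M$. Replacing $\mathbf w$ by $\mathbf w/\sqrt M$ then multiplies $\mathbf o$ by $M$. A run with penalty $c$ on the new network corresponds to a run with penalty $Mc$ on (6). We may thus assume $c\ge c_0I$.

On the compact set (19), each convex subproblem has a Slater point and a unique solution. The solution set of such a program is upper semicontinuous under continuous changes of its data [16]. Sufficiently small channel perturbations therefore change the result of each round by at most $\varepsilon^2$ in the scaled variables, uniformly on (19). The proof of Theorem 1 absorbs this error. ∎

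Corollary 2 rules out a general guarantee for small penalties, the case left open in [1, Remark 3]. With these power and noise parameters, failure has positive probability under Rayleigh fading and an independent random start with positive density on the feasible set.

## VI. Conclusion

We have constructed a three-cell network on which exact SCA converges locally at a linear rate, while the interlaced method can oscillate for every large penalty. A convergence guarantee that covers all nearby starts on this network must, for $c\ge c_0$, allow more than $c/c_0$ rounds per SCA step. No fixed number of rounds makes a strictly complementary optimal fixed point stable, whatever the penalty.

The results have limits. The gap in (9) is small for large $c$, so a finite stopping tolerance may still be met. The optimum is degenerate by design, and the open sets in Theorem 1 and Corollary 2 depend on $c$. We have not computed explicit values of $\delta$, $P_0$ or $c_0$. It remains open whether almost every network has its own penalty threshold.

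## Appendix A: Proof of Proposition 1

*(a)* Write $|\mathbf e_\pm^T\mathbf w_{b_\pm}|^2=1-d_b\pm x_b$, with $d_b\in[0,1]$, and let $d=\max_bd_b$. The other components at BS $b$ carry power at most $2d_b$. Hence $\operatorname{dist}(\mathbf w,\mathcal W^*)^2=O(d+\|\mathbf x\|^2)$. Deleting those components decreases no $f_b$, so we may bound $d+\|\mathbf x\|^2$ with them deleted.

Put $Q_b=2-\gamma(d_{b+1}+d_{b-1})$. The sum rate $R_b$ satisfies

$$e^{R_b}-\frac94=\frac{\Psi_b+\Phi_b(\mathbf x)}{Q_b^2-v_b^2},\qquad\Psi_b=(1-d_b)^2+2(1-d_b)Q_b-\tfrac54Q_b^2 .$$

The denominator lies in $(0,4]$. With $\Delta_+=\max(\Delta,0)$, we have

$$R_b\ge(f^*-\Delta_+)(T-4d_b)\ge\log\tfrac94-T\Delta_+-4d/T.$$

Convexity of the exponential then gives

$$\Psi_b+\Phi_b\ge-\Gamma,\qquad\Gamma=9(T\Delta_++4d/T).\tag{24}$$

The function $\sum_b\Psi_b$ is convex in each $d_b$ separately, because $1-\frac52\gamma^2>0$. It vanishes at the origin. At $\delta=0$, its values at the vertices of $[0,1]^3$ with one, two and three unit entries are about $-2.57$, $-3.74$ and $-3.51$. Comparison with its multilinear interpolant gives

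$$\textstyle\sum_b\Psi_b\le-2\big(1-\prod_b(1-d_b)\big)\le-2d.$$

We also have $|\Psi_b|\le Cd$ and, by (8), $\sum_b\Phi_b\le\delta^2\|\mathbf x\|^2$. Sum (24) over $b$, and also apply it to an index that minimizes $\Phi_b$. This yields

$$2d\le\delta^2\|\mathbf x\|^2+3\Gamma,\qquad\|\mathbf x\|^2\le C(d+\Gamma),$$

with $C$ independent of $\delta$ and $T$. For small $\delta$ and large $T$, it follows that $d+\|\mathbf x\|^2\le CT\Delta_+$. In particular, $\Delta\le0$ forces $\mathbf w\in\mathcal W^*$. This proves (a).

*(b)* Suppose that an SCA iterate has objective value $f^*-e$, with $e$ small. By the proof of (a), $d+\|\mathbf x\|^2=O(e)$. After deleting the components as above,

$$f_b=f^*+\ell_b(\mathbf d)+\Phi_b(\mathbf x)/(9T)+O(e^{3/2})\ \ge\ f^*-e,$$

where $\ell_b$ is linear. So every true EE is $f^*+O(e)$.

The EE decreases strictly, with nonzero derivative, in $q_{b_k}$ and $t_b$. Hence these slack variables, and also $z_b$, are within $O(e)$ of their true values.

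For $\theta\in(0,1)$, test the next convex program at $\big((1-\theta)^2\mathbf d,(1-\theta)\mathbf x\big)$. There, each true EE is at least $f^*-(1-\theta)^2e-O(e^{3/2})$. The SCA parameters are within $O(\theta\sqrt e+e)$ of those that make (10) exact. So the surrogate loses only $O(\theta^2e+e^2)$, and the next error is at most

$$\big((1-\theta)^2+C\theta^2+C\sqrt e\big)\,e.$$

For a small fixed $\theta$ and small $e$, the factor is uniformly below one.

Finally, a stationary point of (2) solves its own convex approximation, since the concave surrogates match the $f_b$ in value and gradient there. The contraction then forces $e=0$. ∎

## Appendix B: Proof of Lemma 1

The problem (5) separates, so we consider one BS and restrict all vectors to it. Mark a competing feasible point by hats. Its objective exceeds that of the face point by

$$-\mathbf n^T(\hat{\mathbf o}-\mathbf o)+\tfrac c2\|\hat{\mathbf o}-\mathbf o\|^2 .$$

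Put $\hat w_k=\mathbf e_k^T\hat{\mathbf w}_{b_k}$, $\hat p_k=|\hat w_k|^2$ and $\hat q_k=\sigma^2+\sum_i\hat\tau'_{b_k,i}$.

Regard (10) as a function of the amplitudes $\sqrt{p_k}$, extended to real values, and of $\mathbf q$. It is concave. By (3), its value at $(\Re\hat w_k,\hat q_k)_k$ is at least $\hat\eta_b$. Its amplitude derivatives at the face point are positive. Moreover,

$$\Re\hat w_k-\sqrt{p_k}\le(\hat p_k-p_k)/(2\sqrt{p_k}),$$

with equality only if $\hat w_k=\sqrt{p_k}$. The tangent inequality therefore gives

$$\hat\eta_b-\eta_b\le\sum_k\Big[\frac{\partial\tilde f_b}{\partial p_k}(\hat p_k-p_k)+\frac{\partial\tilde f_b}{\partial q_k}(\hat q_k-q_k)\Big].\tag{25}$$

Equation (13) says two things. First, each $\tau'$ entry of $\mathbf n$ for user $b_k$ equals $-n_b\,\partial\tilde f_b/\partial q_k$. Second, the number

$$m_b=n_b\,\partial\tilde f_b/\partial p_k-\gamma\cdot(\text{sum of the two prices of beam }b_k)$$

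is the same for both $k$. Admissibility makes $m_b$ positive.

The two copies of beam $b_k$ satisfy $\hat\tau\ge\gamma\hat p_k$. Together with (25), this gives

$$\mathbf n^T(\hat{\mathbf o}-\mathbf o)\le m_b(\hat p_++\hat p_--2)\le0.$$

So the face point is optimal. Another optimal point must have $\hat{\mathbf o}=\mathbf o$ and equality throughout. Then $\hat w_k=\sqrt{p_k}$, the power budget is exhausted, and all constraints are tight. The two points coincide.

For direct ADMM, a competitor that is at least as good has $\|\hat{\mathbf o}-\mathbf o\|\le2\|\mathbf n\|/c$. The constraints on $\hat\tau$ give $\hat p_k\le p_k+O(\|\hat{\mathbf o}-\mathbf o\|)$. For large $P_0$ and $q_k$ near 2, the true EE has positive derivatives in both powers on $[0,2]^2$. The constraint on $\hat\eta_b$ then gives $\|\hat{\mathbf p}-\mathbf p\|=O(\|\hat{\mathbf o}-\mathbf o\|)$.

By Taylor's theorem, (25) holds for the true EE up to $O(\|\hat{\mathbf o}-\mathbf o\|^2)$. Hence $\mathbf n^T(\hat{\mathbf o}-\mathbf o)\le C\|\hat{\mathbf o}-\mathbf o\|^2$. For $c>2C$, this forces $\hat{\mathbf o}=\mathbf o$ and $\hat{\mathbf p}=\mathbf p$. ∎

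## Appendix C: Proof of Lemma 2

Put $\boldsymbol\Xi=c\,\boldsymbol\xi$ and $\tilde\rho_b=c^2\rho_b$. By (12), $\tilde\rho_b$ is analytic in $(\boldsymbol\Xi,\mathbf X,\boldsymbol\psi,\varepsilon)$, and

$$\tilde\rho_b=\tfrac12\boldsymbol\Xi^T\mathbf H_b\boldsymbol\Xi-\tfrac12\|\mathbf W_b^{1/2}(\boldsymbol\psi+\boldsymbol\Lambda\mathbf L\mathbf X-\boldsymbol\Lambda\boldsymbol\Xi)\|^2+O\big(\varepsilon\|(\boldsymbol\Xi,\mathbf X,\boldsymbol\psi)\|^3\big).$$

Let $\tilde{\mathbf o}=c(\mathbf o-\mathbf o^*)=\mathbf A\boldsymbol\Xi+\varepsilon\sum_b\tilde\rho_b\mathbf 1_b$. Then $\mathbf n=\mathbf n^*+\mathbf u-\tilde{\mathbf o}$, and (13) becomes

$$\mathbf A^T(\mathbf u-\tilde{\mathbf o})+\varepsilon\textstyle\sum_bn_b\nabla_{\boldsymbol\Xi}\tilde\rho_b=\mathbf 0.$$

At $\varepsilon=0$, this has the nondegenerate solution $\boldsymbol\Xi=\mathbf A^\dagger\mathbf u=\mathbf L\mathbf X+\mathbf A^\dagger\mathbf u_\perp$. The implicit function theorem gives an analytic solution for small $\varepsilon$. The equation shows that it differs from $\mathbf A^\dagger\mathbf u$ by $O(\varepsilon m)$.

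Thus $\tilde{\mathbf o}=\boldsymbol\Pi\mathbf u+O(\varepsilon m)$, the vector $\mathbf n$ is admissible, and Lemma 1 applies. By (5), $\mathbf u^+=\mathbf P\tilde{\mathbf o}+\mathbf Q(\mathbf u-\tilde{\mathbf o})$. This proves (16a).

Next, $\mathbf u^+-\mathbf u=-\mathbf Q\tilde{\mathbf o}-\mathbf P(\mathbf u-\tilde{\mathbf o})$. Projecting onto the ranges of $\mathbf G$ and $\mathbf N$ gives the exact identities

$$\mathbf X^+-\mathbf X=\frac{\varepsilon}{8\gamma^2}\sum_bn_b\mathbf L^T\nabla_{\boldsymbol\Xi}\tilde\rho_b,\qquad Y_b^+-Y_b=-\frac{\varepsilon}{1+8\zeta^2}\Big(\tilde\rho_b-\frac13\sum_i\tilde\rho_i\Big).\tag{26}$$

Here $n_b=1+Y_b+O(m_1)$ and $\boldsymbol\Xi=\mathbf L\mathbf X+O(m_1)$. By (7), $\frac12\mathbf X^T\mathbf L^T\mathbf H_b\mathbf L\mathbf X=\Phi_b(\mathbf X)/(9T)$. Substitution proves (16b).

Finally, the surrogate sum rate $z_b^2$ differs from the true one by $O(\|\mathbf a-\hat{\mathbf a}(\boldsymbol\xi)\|^2)$. A refresh therefore gives $\mathbf a^+=\mathbf a^*+\varepsilon\boldsymbol\Lambda\boldsymbol\Xi+O(\varepsilon^2m^2)$. This yields the formula for $\boldsymbol\psi^+$. ∎

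## Appendix D: Proof of Lemma 3

*Reduction.* Replace $(\chi,y)$ by $(\delta\chi,\delta y)$. Then (17) becomes

$$\dot s=-s+\tfrac{\kappa\delta^2}2\Re(y\chi),\qquad\dot\chi=\kappa s\bar y+\delta y\bar\chi+\delta^2\chi,\qquad\dot y=-2\kappa s\bar\chi-\delta\chi^2.\tag{27}$$

At $\delta=0$, the set $s=0$ consists of equilibria with normal eigenvalue $-1$. Over a large ball, Fenichel's theorem [17, Thm. 9.1] gives a locally invariant manifold $s=S(\chi,y,\delta)$ for small $\delta$. It also gives a projection onto this manifold from a neighborhood that does not depend on $\delta$. Both are jointly smooth in the point and $\delta$, to any prescribed finite order. An orbit in the neighborhood approaches the orbit of its projection exponentially, as long as the latter stays over the ball.

The invariance equation gives $S=\frac{\delta^2}2\Re(y\chi)+O(\delta^3)$. After multiplying time by $\delta$, the flow on the manifold is

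$$\dot\chi=y\bar\chi+\delta\big(\chi+\tfrac12\Re(y\chi)\bar y\big)+O(\delta^2),\qquad\dot y=-\chi^2-\delta\,\Re(y\chi)\bar\chi+O(\delta^2).\tag{28}$$

*The unperturbed flow.* At $\delta=0$, (28) conserves $H=|\chi|^2+|y|^2$. It has the circular solutions

$$\chi=\sqrt2\,\Omega e^{\mathrm j\Omega t},\qquad y=\mathrm j\Omega e^{2\mathrm j\Omega t},\qquad H=3\Omega^2,\quad\Omega>0.$$

Write $\chi=|\chi|e^{\mathrm j\theta}$ and $y=(y_1+\mathrm jy_2)e^{2\mathrm j\theta}$. Then

$$\dot\theta=y_2,\qquad\dot y_1=-H+y_1^2+3y_2^2,\qquad\dot y_2=-2y_1y_2 .$$

The linearization at $(y_1,y_2)=(0,\Omega)$ has eigenvalues $\pm\mathrm j\sqrt{12}\,\Omega$.

Use $H$ and $\mathbf y=(y_1,y_2-\sqrt{H/3})$ as coordinates on the section $\theta=0$. The return map preserves $H$ and fixes $\mathbf y=\mathbf 0$. Its derivative in $\mathbf y$ there has the nonreal eigenvalues $e^{\pm4\sqrt3\pi\mathrm j}$.

*Existence.* Under (28), $\dot H=\delta\big(2|\chi|^2-(\Re(y\chi))^2\big)+O(\delta^2)$. The implicit function theorem solves the $\mathbf y$ part of the fixed-point equation of the return map, with $\mathbf y=O(\delta)$. The change of $H$ in one revolution is then

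$$2\pi\delta\,\Omega(4-\Omega^2)+O(\delta^2).$$

Divided by $\delta$, this has a simple zero at $\Omega=2$ when $\delta=0$. So there is a periodic orbit $\mathcal C$ within $O(\delta)$ of that circle, with period $\pi+O(\delta)$.

*Stability.* At this fixed point, the derivative of the return map has $(H,H)$ entry $1-\frac{4\pi}3\delta+O(\delta^2)$. Its off-diagonal blocks are $O(\delta)$. Hence one eigenvalue is $1-\frac{4\pi}3\delta+O(\delta^2)$, and the other two form a nonreal conjugate pair.

On $\mathcal C$, the divergence of (28) is

$$\delta\big(2+\tfrac12|y|^2-|\chi|^2\big)+O(\delta^2)=-4\delta+O(\delta^2).$$

By Liouville's formula, the three eigenvalues have product $1-4\pi\delta+O(\delta^2)$. The pair therefore has squared modulus $1-\frac{8\pi}3\delta+O(\delta^2)$. Thus $\mathcal C$ is exponentially stable on the manifold, and hence in (27).

In the variables of (17), $\chi$ winds around zero along $\mathcal C$ with $|\chi|=2\sqrt2\,\delta+O(\delta^2)$, while $s=O(\delta^2)$. So $\mathbf X$ never vanishes, and each $X_b$ takes both signs.

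*The basin.* At $\delta=0$, the solution of (27) from $(s_0,\chi_0,0)$ tends to the point with $s=0$ and

$$\chi=\chi_0\cos(\sqrt2s_0),\qquad y=-\sqrt2\,\bar\chi_0\sin(\sqrt2s_0).$$

For $\chi_0\ne0$ and $0<\sqrt2s_0<\pi/2$, this map is an embedding onto the hypersurface on which $y\chi$ is real and negative. On the circle with $\Omega=2$, we have $y\chi=4\sqrt2\,\mathrm j\,e^{6\mathrm jt}$. The circle therefore crosses the hypersurface transversally.

For small $\delta>0$, follow (27) from $(s_0,\chi_0,0)$ for a long fixed time, and then apply the projection. Near a crossing, this map is $C^1$-close to the embedding, and $\mathcal C$ is $C^1$-close to the circle. The transversal intersection persists. It gives a point $(s_0,\chi_0,0)$ whose orbit tends to $\mathcal C$. This orbit is bounded in (27) uniformly in $\delta$, so $|y|=O(\delta)$ in (17). ∎

## Appendix E: Proof of Lemma 4

*(a)* Define

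$$V=E-s\,\Re(y\chi)-\tfrac\kappa{12}\Re(y^3)+\tfrac1{16}\Re(\bar y\chi^2).$$

Then $V=E+O(E^{3/2})$. Differentiate along (17), using (18) and $2(\Re(y\chi))^2=|y\chi|^2+\Re(y^2\chi^2)$. This gives

$$\dot V=-4s^2+s\,\Re(y\chi)-\tfrac18|y\chi|^2-\tfrac1{16}|\chi|^4+O\big(E|s\chi|+Es^2+\delta^2(s^2+|\chi|^2)\big).$$

We have $s\,\Re(y\chi)\le3s^2+\frac1{12}|y\chi|^2$ and $E|s\chi|\le\sqrt E\,(s^2+E|\chi|^2)$. For $E\le E_0$ with $E_0$ small, it follows that

$$\dot V\le-\tfrac12s^2-\tfrac1{30}E|\chi|^2+C\delta^2(s^2+|\chi|^2),$$

where $C$ is absolute. For $E\ge E_0/4$ and small $\delta$, this proves (a).

*(b)* Put $\mathcal L=-s^2+\frac{\delta^2}2|\chi|^2+\kappa s\,\Re(y\chi)+\frac12\Re(\bar y\chi^2)$. Along (17),

$$\dot{\mathcal L}=2\dot s^2+|\dot\chi|^2-\tfrac12|\dot y|^2,$$

and the last term is $O(\|\mathbf X\|^4)$. For fixed $y$, both $2\dot s^2+|\dot\chi|^2$ and $\frac{d}{dt}|y|^2$ are quadratic forms in $(s,\chi)$.

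Suppose that the first form vanishes at $(s,\chi)\ne\mathbf 0$, with $|y|\le1$. From $\dot s=0$ we get $|s|\le|y\chi|/2$, so $\chi\ne0$. From $\dot\chi=0$ we get $|y|\le\delta^2+|y|^2/2$. Thus $|y|\le2\delta^2$ and $|s|\le\delta^2|\chi|$. By (18), the second form then equals $2\delta^2|\chi|^2-4s^2$, which is positive.

By compactness, there is a constant $K_1$ such that $K_1(2\dot s^2+|\dot\chi|^2)+\frac d{dt}|y|^2$ is positive definite, uniformly for $|y|\le1$. The polynomial $U=-K_1\mathcal L-|y|^2$ has the required property. ∎

## References

[1] K.-G. Nguyen, Q.-D. Vu, M. Juntti, and L.-N. Tran, "Distributed solutions for energy efficiency fairness in multicell MISO downlink," *IEEE Trans. Wireless Commun.*, vol. 16, no. 9, 2017.

[2] B. R. Marks and G. P. Wright, "A general inner approximation algorithm for nonconvex mathematical programs," *Oper. Res.*, vol. 26, no. 4, pp. 681–683, 1978.

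[3] S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein, "Distributed optimization and statistical learning via the alternating direction method of multipliers," *Found. Trends Mach. Learn.*, vol. 3, no. 1, pp. 1–122, 2011.

[4] M. Hong, Z.-Q. Luo, and M. Razaviyayn, "Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems," *SIAM J. Optim.*, vol. 26, no. 1, pp. 337–364, 2016.

[5] Y. Wang, W. Yin, and J. Zeng, "Global convergence of ADMM in nonconvex nonsmooth optimization," *J. Sci. Comput.*, vol. 78, no. 1, pp. 29–63, 2019.

[6] G. Li and T. K. Pong, "Global convergence of splitting methods for nonconvex composite optimization," *SIAM J. Optim.*, vol. 25, no. 4, 2015.

[7] S. M. Harwood, "Analysis of the alternating direction method of multipliers for nonconvex problems," arXiv:1902.07815, 2019.

[8] X. Xie, L. Yang, and Q. Li, "Local convergence analysis of ADMM for nonconvex composite optimization," arXiv:2603.20751, 2026.

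[9] G. Stomberg, A. Engelmann, and T. Faulwasser, "Decentralized non-convex optimization via bi-level SQP and ADMM," arXiv:2204.08786, 2022.

[10] H. Lin, J. Yang, S. Chen, and S. Ma, "Fixed-parameter ADMM for nonconvex nonsmooth optimization," arXiv:2612.33172, 2026.

[11] M. Anitescu, "Degenerate nonlinear programming with a quadratic growth condition," *SIAM J. Optim.*, vol. 10, no. 4, 2000.

[12] J. A. Armstrong, N. Bloembergen, J. Ducuing, and P. S. Pershan, "Interactions between light waves in a nonlinear dielectric," *Phys. Rev.*, vol. 127, pp. 1918–1939, 1962.

[13] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, "First-order methods almost always avoid strict saddle points," *Math. Program.*, vol. 176, pp. 311–337, 2019.

[14] H. H. Bauschke, J. Y. Bello Cruz, T. T. A. Nghia, H. M. Phan, and X. Wang, "The rate of linear convergence of the Douglas–Rachford algorithm for subspaces is the cosine of the Friedrichs angle," *J. Approx. Theory*, vol. 185, pp. 63–79, 2014.

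[15] M. W. Hirsch, C. C. Pugh, and M. Shub, *Invariant Manifolds*, Lecture Notes in Mathematics, vol. 583. Springer, 1977.

[16] W. W. Hogan, "Point-to-set maps in mathematical programming," *SIAM Rev.*, vol. 15, no. 3, pp. 591–603, 1973.

[17] N. Fenichel, "Geometric singular perturbation theory for ordinary differential equations," *J. Differential Equations*, vol. 31, pp. 53–98, 1979.
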